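# Minimax Regret of Collaborative Multi-Armed Bandits under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$ agents who each play the same $N$-armed bandit for $T$ steps and cooperate through a server that must keep every agent's whole history differentially private. We determine the minimax regret up to logarithmic factors, for all $N,K,T$, all $\epsilon\le1$ and polynomially small $\delta$. The lower bound adapts a projection argument that Karpov and Zhang introduced for bounding communication rounds.

## 1 Introduction

A main obstacle to learning from many people at once is *privacy*. When each person interacts with a system many times, the natural requirement is *user-level* differential privacy, which hides a person's entire contribution (Levy et al. 2021). Huang et al. (2023) brought this requirement to federated bandits. Their algorithm needs a diversity condition on contexts that fails for ordinary multi-armed bandits (MAB). As far as we know, the minimax regret of MAB in their model has remained unknown. This paper determines it.

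We begin with the problem and the model, and then state the results.

**Collaborative Regret Minimization.** An input $I$ consists of $N\ge2$ arms. Arm $a$ has a reward distribution on $[0,1]$ with unknown mean $\mu_a$, and $\mu_\star=\max_a\mu_a$. There are $K$ agents and a trusted server.

At each time $t\in[T]$ the server broadcasts a message $W_t$, computed from earlier reports and its own randomness. Agent $k$ then chooses an arm $A_{k,t}$, using the broadcasts so far, its own history and its own randomness. It receives an independent reward and reports the arm and the reward to the server. The regret is
$$\mathrm{Reg}(I)=\mathbb E\sum_{k\in[K]}\sum_{t\in[T]}(\mu_\star-\mu_{A_{k,t}}).$$

**The User-Level Privacy Model.** A *behavior* is a deterministic rule that maps the broadcasts up to each time $t$ to a report for time $t$. Given $K$ behaviors, the server produces a random sequence $W=(W_1,\dots,W_T)$.

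**Definition 1.** An algorithm is *$(\epsilon,\delta)$-private* if, whenever $W$ and $W'$ are produced from two tuples of behaviors that differ for one agent, $\Pr[W\in E]\le e^\epsilon\Pr[W'\in E]+\delta$ for every measurable $E$.

This is the central user-level privacy of Huang et al., with the reports allowed to react to broadcasts, as in Jain et al. (2023). For $\delta>0$ that allowance is needed. Otherwise the server could announce a random string of $\lceil\log_2(2/\delta)\rceil$ arms and publish all the data of every agent who pulls it. Such a server is $(0,\delta)$-private against reports fixed in advance.

An agent may use its own rewards freely. Any lower bound must therefore allow for *local adaptivity*.

**Our Results.** Throughout, $0<\epsilon\le1$. Define
$$\Psi=\max\left\{\sqrt{NKT},\ \ \frac{N^{3/4}K^{1/4}\sqrt T}{\sqrt\epsilon},\ \ \frac{N^{3/4}\sqrt T}{\epsilon},\ \ \frac{NT^{1/3}}{\epsilon}\right\},$$
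$$\Phi=\min\left\{KT,\ \ K\sqrt{NT},\ \ \sqrt{NKT/\epsilon},\ \ \Psi\right\}.$$

1. Our main result is that, for $\delta\le1/(KT^3)$, every $(\epsilon,\delta)$-private algorithm has worst-case regret $\Omega(K+\Phi/\log^4(NKT))$ (Theorem 2).
2. For every $\delta\in(0,1]$, some $(\epsilon,\delta)$-private algorithm has regret $O(K+\Phi\log^{5/2}(NKT/\delta))$ on every input (Theorem 9).

The minimax regret is thus $\tilde\Theta(K+\Phi)$, where the tilde hides these logarithms. For $T\ge\max\{N^{3/2},K\}$ there are five regimes, some of which may be empty.

| Number of agents | Minimax regret, up to logarithms |
|---|---|
| $K\le 1/\epsilon$ | $K\sqrt{NT}$ |
| $1/\epsilon\le K\le\max\{N,\sqrt N/\epsilon\}$ | $\sqrt{NKT/\epsilon}$ |
| $\sqrt N/\epsilon\le K\le1/\epsilon^2$ | $N^{3/4}\sqrt T/\epsilon$ |
| $\max\{N,1/\epsilon^2\}\le K\le N/\epsilon^2$ | $N^{3/4}K^{1/4}\sqrt{T/\epsilon}$ |
| $K\ge N/\epsilon^2$ | $\sqrt{NKT}$ |

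For example, let $N=K=1/\epsilon^2=n$. The optimal regret is about $n\sqrt T$ without privacy and $n^{3/2}\sqrt T$ without collaboration. With private collaboration it is about $n^{5/4}\sqrt T$.

The plan of the lower bound comes from Karpov and Zhang (2024). They use gaps on a geometric scale, find a critical scale under a reference input, and project the collaborative algorithm onto one agent who cannot yet see the gap. In their setting the agent is uninformed because a communication round has not ended. Our server may speak at every step, so we need a different reason. We prove that a private server with small regret cannot reveal small gaps of a typical arm, even in its complete sequence of broadcasts (Lemma 7).

## 2 Related Work

**Work on User-Level Privacy.** The closest work is Huang et al. (2023), on $d$-dimensional linear contextual bandits. They give an algorithm under margin and diversity conditions. Diversity requires the features of the optimal arms to span $\mathbb R^d$, whereas in MAB with a unique best arm they span a line.

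Without the margin condition, they prove the lower bound $\Omega(\min\{K,\max\{\sqrt K,1/\epsilon\}\}\sqrt{dT})$. Their class of instances differs from ours. That expression shows no cost of privacy once $K\ge1/\epsilon^2$, while for MAB we find a cost until $K$ reaches $N/\epsilon^2$. Levy et al. (2021) study user-level estimation and optimization, and we borrow their idea of truncating each user's statistic around a private center.

**Work on Private Bandits.** When one person contributes one reward and the arms are public, the minimax regret under pure privacy is $\tilde\Theta(\min\{T,\sqrt{NT}+N/\epsilon\})$ (Sajed and Sheffet 2019; Azize and Basu 2022). Dubey and Pentland (2020) and Zhou and Chowdhury (2023) study federated bandits with protection for single interactions. Joint privacy, in which a person's own arm is hidden from the observer, can give smaller regret (arXiv:2612.44592). We make no claim about that notion.

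**Other Work on Collaborative Learning.** Hillel et al. (2013) and Tao, Zhang and Zhou (2019) study the rounds needed for best arm identification, and Karpov and Zhang (2024) study the rounds needed for regret minimization. None of them considers privacy. One of our algorithms divides the arms among agents and circulates a good arm, as in Chawla et al. (2020).

## 3 The Lower Bound

**Theorem 2.** *Let $0\le\delta\le1/(KT^3)$. For every $(\epsilon,\delta)$-private algorithm there is an input with Bernoulli arms on which the regret is $\Omega(K+\Phi/\log^4(NKT))$.*

The remainder of this section is the proof.

### 3.1 The Setup

Fix an algorithm, and let $R$ be the supremum of its regret over Bernoulli inputs. Put $L=10^4\log_2(NKT)$. We make three reductions.

- We have $R\ge K/2$. The first pulls do not depend on the input, and some arm receives at most $K/2$ of them in expectation. Give that arm mean $1$ and the others mean $0$.
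- We may assume $\epsilon\ge1/K$. Raising $\epsilon$ preserves privacy, and at $\epsilon=1/K$ the quantity $\Phi$ has its largest possible value, $\min\{KT,K\sqrt{NT}\}$.
- We may assume $100R\le KT/L$, since $\Phi\le KT$. In particular $T\ge50L$.

**Notations.** Let $J\ge0$ be the largest integer with $2^{-J}KT/L\ge100R$. The integers $\ell=0,\dots,J$ are called *levels*. The following table collects the parameters.

| Notation | Definition | Role |
|---|---|---|
| $\Delta$ | $2^{-J}/L$ | smallest gap |
| $G$ | $\Delta KT$ | regret budget |
| $Z$ | $\ln(1/(4\Delta))$ | normalizing constant |
| $\kappa_1$ | $\max\{1,1/(K\epsilon^2)\}$ | privacy overhead for one arm |
| $\kappa_N$ | $\max\{1,N/(K\epsilon^2)\}$ | privacy overhead for all arms |
| $\sigma_\ell$ | $2^{\ell-J}$ | signal in about $4^\ell$ pulls |
| $m_\ell$ | $L^{-4}\max\{\sigma_\ell^{-2},(\epsilon\sigma_\ell)^{-1}\}$ | agents needed at level $\ell$ |
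| $\gamma$ | $N\kappa_N/(L^4G)$ | resolution of the broadcasts |

Since $G\ge100R\ge50K$, we have $\Delta\ge50/T$. Hence
$$100R\le G<200R,\qquad \max\{J+1,Z\}\le\log_2T\le L/10^4,\qquad\delta KT\le T^{-2}.\tag{1}$$
Also, $\Psi=\max\{(\kappa_1\kappa_N)^{1/4}\sqrt{NKT},\,NT^{1/3}/\epsilon\}$. It suffices to prove
$$G\ge L^{-4}\min\{\sqrt{NKT/\epsilon},\ \Psi\}.\tag{2}$$

**Projection on a Single Agent.** The *data* $D_k$ of agent $k$ consist of its randomness and a stack of rewards $X_{k,a,1},\dots,X_{k,a,T}$ for each arm $a$. Its $s$-th pull of $a$ returns $X_{k,a,s}$. Fixing $D_k$ makes the agent a behavior, so $W$ is $(\epsilon,\delta)$-differentially private in $(D_1,\dots,D_K)$.

For a fixed broadcast sequence $w$, let $\mathrm{Proj}_k(w)$ be the single-agent algorithm obtained by feeding $w$ to agent $k$. Let $n_{k,a}(d,w)$ be the number of times it pulls $a$ on data $d$. Its *transcript* is its sequence of arms and rewards.

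**Lemma 3.** *Let $D_1,\dots,D_K,\tilde D_k$ be independent, with arbitrary laws. Let $W$ be produced from $D_1,\dots,D_K$, and let $\tilde W$ be produced with $\tilde D_k$ in place of $D_k$. For any function $h$ with values in $[0,b]$, each of $\mathbb Eh(D_k,W)$ and $\mathbb Eh(D_k,\tilde W)$ is at most $e^\epsilon$ times the other, plus $b\delta$.*

*Proof.* Condition on all the data, apply Definition 1 to the sets $\{w:h(D_k,w)>u\}$, and integrate over $u\in[0,b]$. ∎

The use of the lemma is that $D_k$ and $\tilde W$ are independent. Draw $W$ by running the algorithm on $I$, and then run each $\mathrm{Proj}_k(W)$ on fresh data $D_k'$ from $I$. Call the total expected regret of these $K$ runs the *projected regret* $\mathrm{PReg}(I)$. Lemma 3 and (1) give, for every Bernoulli input,
$$\mathrm{PReg}(I)\le eR+\delta KT\le4R\le G/25.\tag{3}$$

### 3.2 The Hard Inputs

Number the arms $0,1,\dots,N-1$. For $g=(g_1,\dots,g_{N-1})$, the input $I_g$ has Bernoulli arms with $\mu_0=\frac12$ and $\mu_a=\frac12-g_a$. From now on $a$ ranges over $1,\dots,N-1$.

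Under the *reference distribution*, the $g_a$ are independent with density
$$\pi(x)=\frac1{Zx},\qquad x\in[\Delta,1/4].$$
All dyadic scales of gaps are thus equally likely. We will also use inputs in which one coordinate is changed to $g_a=-\Delta$, which makes $a$ the best arm.

Write $\Pr_{a,x}$ and $\mathbb E_{a,x}$ for the experiment in which $g_a=x$, the remaining coordinates $g_{-a}$ follow the reference distribution, and the algorithm runs on $I_g$.

Define the *load* of arm $a$ at level $\ell$ by
$$y_{a,\ell}(g_{-a},w)=\sum_{k\in[K]}\Pr\big[n_{k,a}(D_k',w)\ge4^\ell\big],$$
where $D_k'$ is drawn from $I_g$ with $g_a=\Delta$. The load is a fixed function of $(g_{-a},w)$, and it is at most $K$.

### 3.3 Indistinguishable Input Pairs

The first two lemmas concern a single projection and are proved in Appendix B. In both, $k,w,a$ and $g_{-a}$ are fixed. The first is a version of the indistinguishability lemma of Karpov and Zhang.

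**Lemma 4.** *For every level $\ell$ and every $x\in[\Delta,2\Delta/\sigma_\ell]$,*
$$\Pr_{g_a=\Delta}[n_{k,a}(D_k',w)\ge4^\ell]\le e\cdot\Pr_{g_a=x}[n_{k,a}(D_k',w)\ge4^\ell]+e^{-L}.$$

Divide the stack of arm $a$ into *blocks*. For $\ell<J$, block $\ell$ holds the positions $4^\ell\le s<4^{\ell+1}$. Block $J$ holds the positions $s\ge4^J$. To *raise* a block is to change the mean of its entries from $\frac12-\Delta$ to $\frac12+\Delta$.

**Lemma 5.** *Start from $g_a=\Delta$ and raise the blocks in a set $S$. The law of the transcript of $\mathrm{Proj}_k(w)$ changes in total variation by at most*
$$\sum_{\ell\in S}\sigma_\ell\Pr_{g_a=\Delta}[n_{k,a}(D_k',w)\ge4^\ell].$$

The next lemma passes from the projections to the broadcasts. It is related to a lemma of Karwa and Vadhan (2018) and its sequential form in Azize and Basu (2022). Here the distance charged to an agent counts only the rewards it reads, and may depend on $w$. The proof is in Appendix C.

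**Lemma 6.** *Let $P$ and $Q$ be laws of the data under which all rewards are independent Bernoulli variables with means in $[1/4,3/4]$. Let $\tau_k(w)$ be the total variation distance between the transcripts of $\mathrm{Proj}_k(w)$ under $P$ and $Q$. If $\sum_k\tau_k(w)\le\theta$ for all $w\in E$, then*
$$Q[W\in E]\ge(1-3\epsilon\theta)\,P[W\in E]-2K\delta.$$

The last lemma shows that the broadcasts do not resolve gaps below $\gamma$. For $\gamma\ge2\Delta$, let $\omega_a$ be the supremum, over $x\in[\Delta,\min\{\gamma,1/4\}]$, of the total variation distance between the laws of $(g_{-a},W)$ under $\Pr_{a,\Delta}$ and $\Pr_{a,x}$. Call arm $a$ *hidden* if $\omega_a\le1/(2L)$.

**Lemma 7.** *If $\gamma\ge2\Delta$, then at least $(N-1)/2$ arms are hidden.*

The proof, in Appendix D, is a fingerprinting argument in score form (Bun, Ullman and Vadhan 2014; Cai, Wang and Zhang 2023). Our choice of $\pi$ makes the regret itself bound the variance of the score.

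### 3.4 The Lower Bound Proof

**Intuition.** An arm with gap $\Delta$ might be the best arm, so it has to be examined. For some level $\ell$, many agents must each pull it $4^\ell$ times. Now enlarge its gap to about $\min\{\gamma,2^{-\ell}\}$. The broadcasts do not reveal the change, and neither do one agent's first $4^\ell$ rewards. The agents therefore make about as many pulls as before, and each pull costs more.

**Identifying a Critical Level.** The following claim is derived from Lemmas 5 and 6 in Appendix E.

**Claim 8.** *Every arm $a$ has a level $\ell$, called its critical level, such that*
$$\Pr_{a,\Delta}[y_{a,\ell}(g_{-a},W)\ge m_\ell]\ge1/L.$$
*In particular, $m_\ell\le K$.*

**Large Regret at the Critical Level.** Suppose first that $\gamma<2\Delta$. This says that $G^2>\kappa_NNKT/(2L^4)$. Since $\kappa_N\ge\kappa_1$ and $\sqrt{\kappa_NNKT}\ge N\sqrt T/\epsilon$, we have $\sqrt{\kappa_NNKT}\ge\Psi$, and (2) follows.

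Now let $\gamma\ge2\Delta$, and put
$$x_\ell=\min\{\gamma,\,2\Delta/\sigma_\ell\}\in[2\Delta,\,2/L],\qquad B_\ell=4^\ell m_\ell.$$
Take a hidden arm $a$ with critical level $\ell$, and take $x\in[x_\ell/2,x_\ell]$. Claim 8 and the definition of $\omega_a$ give
$$\Pr_{a,x}[y_{a,\ell}(g_{-a},W)\ge m_\ell]\ge\frac1{2L}.$$
Condition on any $(g_{-a},W)$ in this event. By Lemma 4, on fresh data with $g_a=x$, the expected number of projections that pull $a$ at least $4^\ell$ times is at least
$$\frac{m_\ell-Ke^{-L}}{e}\ge \frac{m_\ell}3.$$
Here we used $m_\ell\ge L^{-4}\ge20Ke^{-L}$. Therefore
$$\mathbb E_{a,x}\sum_kn_{k,a}(D_k',W)\ge\frac{B_\ell}{6L}.\tag{4}$$

Average (3) over the reference distribution. Because $x\pi(x)=1/Z$,
$$\frac G{25}\ge\frac1Z\sum_a\int_\Delta^{1/4}\mathbb E_{a,x}\Big[\sum_kn_{k,a}(D_k',W)\Big]dx.$$
By (4), a hidden arm with critical level $\ell$ contributes at least $x_\ell B_\ell/(12ZL)$. Lemma 7 supplies at least $N/4$ hidden arms. So for some critical level $\ell$,
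$$G\ge\frac{25\,Nx_\ell B_\ell}{48\,ZL}\ge\frac{Nx_\ell B_\ell}{L^2}.\tag{5}$$

We finish using $2^\ell/\sigma_\ell=1/(L\Delta)$ and $\Delta=G/(KT)$.

*Case 1: $x_\ell=2\Delta/\sigma_\ell$.* From $m_\ell\ge1/(L^4\epsilon\sigma_\ell)$ we get $x_\ell B_\ell\ge1/(L^6\epsilon\Delta)$. Then (5) gives $G^2\ge NKT/(L^8\epsilon)$, which implies (2).

*Case 2: $x_\ell=\gamma$.* Now (5) reads $G^2\ge N^2\kappa_NB_\ell/L^6$. The definition of $m_\ell$, together with $m_\ell\le K$ and $2^\ell\ge1$, gives three bounds:
$$B_\ell\ge\frac1{L^6\Delta^2},\qquad B_\ell\ge\frac{4^\ell m_\ell^2}K\ge\frac1{L^{10}K\epsilon^2\Delta^2},\qquad B_\ell\ge\frac1{L^5\epsilon\Delta}.$$
The first two imply $B_\ell\ge\kappa_1/(L^{10}\Delta^2)$, so
$$G^4\ge\frac{\kappa_1\kappa_N(NKT)^2}{L^{16}}.$$
The third implies
$$G^3\ge\frac{N^2\kappa_NKT}{L^{11}\epsilon}\ge\frac{N^3T}{L^{11}\epsilon^3}.$$
Together these give $G\ge\Psi/L^4$. This proves (2) and Theorem 2. ∎

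## 4 The Algorithms

In this section the arms are $1,\dots,N$, and $\lambda=10\ln(2NKT/\delta)$. Both algorithms stop when time $T$ is reached. Every use of the exponential mechanism (Appendix A) has privacy parameter $\epsilon/\lambda$.

The two algorithms correspond to the two cases above. In SPLIT, each agent discards poor arms using its own rewards, and the server publishes one arm per phase. It uses the following standard subroutine (Even-Dar, Mannor and Mansour 2006).

*Local elimination* on a set of arms proceeds in sweeps, pulling each remaining arm once per sweep. After sweep $s$, it drops every arm whose empirical mean is more than $2\sqrt{\lambda/s}$ below the largest among the remaining arms.

**Algorithm 1: SPLIT.** Let $z=\lceil9\lambda^2/\epsilon\rceil$, and assume $K\ge z$.

1. Divide the agents into $p=\min\{N,\lfloor K/z\rfloor\}$ teams of size at least $z$. Divide the arms among the teams, at most $\lceil N/p\rceil$ to each. Let arm $1$ be the first *champion*.
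2. In phase $j=0,1,\dots$, each agent runs local elimination afresh for $2^j$ steps, on its team's arms together with the champion.
3. After each phase, the server computes a number $v_{k,a}$ for each agent and arm. If agent $k$ reported $n\ge1$ pulls of $a$ in the phase, with average reward $\bar r$, then $v_{k,a}=\max\{0,\bar r-\sqrt{\lambda/n}\}$. Otherwise $v_{k,a}=0$.
4. Let $C(a,v)=|\{k:v_{k,a}\ge v\}|$. The server selects $(a,v)\in[N]\times\{0,\frac1T,\dots,1\}$ by the exponential mechanism with sensitivity $1$ and score
$$\min\Big\{C(a,v),\ z-\max_bC(b,v+1/T)\Big\}.$$
It broadcasts $a$ as the next champion.

Two-sided scores of this kind appear in Beimel, Nissim and Stemmer (2013).

In POOL, the server eliminates arms by publishing noisy estimates of all their means. It stops doing so early and selects a single arm, which can be done with less noise.

**Algorithm 2: POOL.** Assume $K\ge2\cdot10^4\lambda^4\kappa_N$. Set
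$$t_j=2^j\lceil N/K\rceil,\qquad e_j=13\lambda^{5/2}\sqrt{\frac{\kappa_NN}{Kt_j}},\qquad h=\max\big\{T\sqrt{\kappa_1/\kappa_N},\ T^{2/3}\big\}.$$
Let $j^*$ be the least $j\ge0$ with $t_j\ge h$. Initially all arms are active and the *center* is $c=0$. Phase $j=0,\dots,j^*$ lasts $t_j$ steps and proceeds as follows.

1. List the $Kt_j$ pulls of the phase agent by agent, and label them cyclically with $1,\dots,N$. Let $q_{k,a}$ count agent $k$'s pulls labeled $a$, and let $q_a=\sum_kq_{k,a}$.
2. A pull labeled with an active arm is made on that arm. Every other pull is made on the first active arm, and its reward is ignored.
3. For each active $a$, the server sums (reward $-\,c$) over agent $k$'s pulls labeled $a$, and truncates the sum to $[-2\sqrt{\lambda q_{k,a}},2\sqrt{\lambda q_{k,a}}]$. Call the result $U_{k,a}$, and put $\hat\mu_a=c+\sum_kU_{k,a}/q_a$.
4. If $j<j^*$, the server broadcasts $\tilde\mu_a=\hat\mu_a+\xi_a$ for each active $a$. The $\xi_a$ are independent centered Gaussians with standard deviation $8\lambda^2N/(K\epsilon\sqrt{t_j})$. Arms with $\tilde\mu_a<\max_b\tilde\mu_b-2e_j$ become inactive, and $c$ becomes the point of $[0,1]$ nearest to $\max_b\tilde\mu_b$.
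5. If $j=j^*$, the server selects an active arm by the exponential mechanism with score $\hat\mu_a$ and sensitivity $8N\sqrt{\lambda\lceil t_j/N\rceil}/(Kt_j)$. It broadcasts this arm, and all agents pull it from then on.

The following theorem is proved in Appendix F.

**Theorem 9.** *Let $0<\delta\le1$. Under their stated assumptions on $K$:*

- *SPLIT is $(\epsilon,0)$-private and has regret $O(K\sqrt{\lambda T}+\lambda^{3/2}\sqrt{NKT/\epsilon})$.*
- *POOL is $(\epsilon,\delta)$-private and has regret $O(K+\lambda^{5/2}\Psi)$.*

*For every choice of parameters, one of SPLIT, POOL, and local elimination without communication has regret $O(K+\lambda^{5/2}\Phi)$ on all inputs.*

We compare this with the lower bound in two respects.

1. For $0<\delta\le1/(KT^3)$, the bounds differ by a factor $O(\log^4(NKT)\log^{5/2}(NKT/\delta))$. No relation among $N,K,T$ and $\epsilon$ is required.
2. The algorithms broadcast $O(\log(2T))$ times, while Theorem 2 permits a broadcast at every step. More frequent communication therefore gains at most logarithmic factors.

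## 5 Concluding Remarks

We have determined the minimax regret of MAB under central user-level privacy, up to logarithmic factors that we did not try to optimize.

Our lower bound includes $\delta=0$, but POOL uses Gaussian noise. The rate under pure privacy therefore remains open in the regimes that need POOL. It would also be useful to know how the tradeoff depends on the action set in linear bandits.

# Appendix

## A Mathematical Tools

**Probability.** By Hoeffding's inequality, a sum of $n$ independent variables, each in an interval of length $b$, exceeds its mean by $u$ with probability at most $e^{-2u^2/(nb^2)}$.

For $p,q\in[1/4,3/4]$,
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2.$$
Pinsker's inequality then gives
$$\mathrm{TV}\big(\mathrm{Ber}(\tfrac12-\Delta)^{\otimes n},\ \mathrm{Ber}(\tfrac12+\Delta)^{\otimes n}\big)\le\Delta\sqrt{12n}.\tag{6}$$

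**Privacy.** We use three standard facts (Dwork and Roth 2014).

- Under adaptive composition, the parameters $\epsilon$ add, and so do the parameters $\delta$.
- Let $\epsilon_0<1$, and let a vector have $\ell_2$-sensitivity $s$. Adding independent Gaussian noise of standard deviation greater than $s\sqrt{2\ln(1.25/\delta_0)}/\epsilon_0$ to each coordinate is $(\epsilon_0,\delta_0)$-private.
- The exponential mechanism (McSherry and Talwar 2007) selects $o$ from a finite set $O$ with probability proportional to $\exp(\epsilon_0u(o)/(2s))$, where the score $u$ has sensitivity $s$. It is $(\epsilon_0,0)$-private. With probability at least $1-e^{-\lambda}$, its score is within $2s(\ln|O|+\lambda)/\epsilon_0$ of the maximum.

In our uses of the exponential mechanism, $\epsilon_0=\epsilon/\lambda$ and $\ln|O|\le\lambda$. The loss in score is then at most $4s\lambda^2/\epsilon$.

## B Proofs of Lemmas 4 and 5

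Both proofs use one observation. Whether $\mathrm{Proj}_k(w)$ makes a $4^\ell$-th pull of $a$ depends on the stack of $a$ only through its first $4^\ell-1$ entries.

*Proof of Lemma 4.* Consider the log-likelihood ratio of these entries, for $g_a=\Delta$ against $g_a=x$. Under $g_a=\Delta$ it is a sum of fewer than $4^\ell$ independent terms. Each term has absolute value at most $4x$ and mean at most $6x^2$.

Since $x\le2^{1-\ell}/L$, the sum has mean at most $24/L^2\le1/2$. By Hoeffding's inequality it exceeds $1$ with probability at most $e^{-L^2/512}\le e^{-L}$. Outside this event the likelihood ratio is at most $e$, which proves the lemma. ∎

*Proof of Lemma 5.* Couple the two versions of each raised block maximally, independently across blocks, and let all other data coincide. For $\ell<J$, inequality (6) shows that the versions of block $\ell$ differ with probability at most $6\cdot2^\ell\Delta\le\sigma_\ell$. For $\ell=J$ the bound $\sigma_J=1$ is trivial.

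The transcripts agree unless the run on the unraised data enters a block whose versions differ. By the observation above, entering block $\ell$ is independent of the coupling of that block. A union bound over $\ell\in S$ completes the proof. ∎

## C Proof of Lemma 6

We first change one agent. Let $\nu_0$ and $\nu_1$ be two experiments in which $D_k$ has its law under $P$ and under $Q$, respectively. The other agents' data are independent, with the same laws in both experiments.

Let $\Lambda(d,w)$ be the product of the likelihood ratios, $Q$ against $P$, of the rewards that $\mathrm{Proj}_k(w)$ reads from $d$. The rules for choosing arms and messages are the same in both experiments. So $\Lambda(D_k,W)$ is the density of $\nu_1$ with respect to $\nu_0$ on the pair consisting of $W$ and agent $k$'s transcript. Likewise, for fixed $w$,
$$\tau_k(w)=\mathbb E_P(1-\Lambda(D_k',w))_+=\mathbb E_Q(1-1/\Lambda(D_k',w))_+.$$

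Let $f$ be a function of $W$ with values in $[0,1]$. Splitting $\Lambda-1$ into its positive and negative parts gives
$$\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f=\mathbb E_{\nu_1}[f\,(1-1/\Lambda)_+]-\mathbb E_{\nu_0}[f\,(1-\Lambda)_+].$$
Apply Lemma 3 to each term on the right, with $\tilde D_k$ drawn from $P$. In both applications $\tilde W$ has the law of $W$ under $\nu_0$ and is independent of $D_k$. Thus the first term is at least $e^{-\epsilon}\mathbb E_{\nu_0}[f\tau_k]-\delta$, and the second is at most $e^\epsilon\mathbb E_{\nu_0}[f\tau_k]+\delta$.

Since $e^\epsilon-e^{-\epsilon}\le3\epsilon$, we obtain $\mathbb E_{\nu_1}f\ge\mathbb E_{\nu_0}[f(1-3\epsilon\tau_k)]-2\delta$. Applying this to $f\cdot\mathbf 1\{3\epsilon\tau_k<1\}$ yields
$$\mathbb E_{\nu_1}f\ge\mathbb E_{\nu_0}[f\,(1-3\epsilon\tau_k)_+]-2\delta.$$

The new integrand is again a $[0,1]$-valued function of $W$. Start from $Q$ and $f=\mathbf 1_E$, and change the agents one at a time. This gives
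$$Q[W\in E]\ge\mathbb E_P\Big[\mathbf 1_E(W)\prod_k(1-3\epsilon\tau_k(W))_+\Big]-2K\delta.$$
On $E$ the product is at least $1-3\epsilon\theta$. ∎

## D Proof of Lemma 7

For each arm $a$, choose any $u_a\in[\Delta,\min\{\gamma,1/4\}]$ and any indicator function $f_a(g_{-a},W)$. Put $F_a(x)=\mathbb E_{a,x}f_a$ and
$$\Xi=\sum_a\big(F_a(u_a)-F_a(\Delta)\big).$$
The supremum of $\Xi$ over these choices is $\sum_a\omega_a$.

Define the scores
$$S_{k,a}(D_k,w)=\sum_{s=1}^{n_{k,a}(D_k,w)}\frac{\mu_a-X_{k,a,s}}{\mu_a(1-\mu_a)},\qquad S_a=\sum_kS_{k,a}(D_k,W).$$
Each summand has mean zero, variance at most $6$, and absolute value at most $4$.

The likelihood of a run depends on $g_a$ only through finitely many Bernoulli factors. Differentiating them gives $F_a'(x)=\mathbb E_{a,x}[f_aS_a]$. Integrating and using $1/\pi(x)=Zx$, we get
$$\Xi=\mathbb E\sum_ac_aS_a,\qquad c_a=c_a(g,W)=Zg_a\mathbf 1\{g_a\le u_a\}f_a(g_{-a},W),$$
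where $g$ follows the reference distribution. Note that $c_a^2\le Z^2\gamma g_a$ and $0\le c_a\le Z/4$. We bound $\Xi$ in two ways.

**Without Privacy.** Given $g$, the score $S_a$ is the final value of a martingale, with the pulls ordered by time and then by agent. Hence $\mathbb E[S_a^2\mid g]\le6\,\mathbb E[\sum_kn_{k,a}(D_k,W)\mid g]$, and so $\sum_a\mathbb E[g_aS_a^2]\le6R$. By Cauchy–Schwarz,
$$\Xi\le Z\sqrt{6N\gamma R}.\tag{7}$$

**With Privacy.** Let $\Gamma_k(d,w)=\sum_ac_a(g,w)S_{k,a}(d,w)$. Then $\Xi=\sum_k\mathbb E\Gamma_k(D_k,W)$ and $|\Gamma_k|\le ZT$. Write $\Gamma_k'=\Gamma_k(D_k',W)$ for fresh data $D_k'$.

Given $(g,W)$, the coefficients $c_a$ are constants, and $\Gamma_k'$ is the final value of a martingale along the run of $\mathrm{Proj}_k(W)$. Its conditional mean is therefore zero, and (3) gives
$$\sum_k\mathbb E(\Gamma_k')^2\le6Z^2\gamma\ \mathbb E\sum_{k,a}g_a\,n_{k,a}(D_k',W)\le24Z^2\gamma R.$$

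Condition on $g$ and apply Lemma 3 to the positive and negative parts of $\Gamma_k$. The two parts of $\Gamma_k'$ have equal means, so
$$\mathbb E\Gamma_k(D_k,W)\le\tfrac12(e^\epsilon-e^{-\epsilon})\,\mathbb E|\Gamma_k'|+2\delta ZT\le1.2\,\epsilon\,\mathbb E|\Gamma_k'|+2\delta ZT.$$
Summing over $k$ and using Cauchy–Schwarz,
$$\Xi\le6\epsilon Z\sqrt{K\gamma R}+2\delta ZKT.\tag{8}$$

**Combining the Bounds.** We have $\min\{N,K\epsilon^2\}=N/\kappa_N$. By (1), $\gamma R\le N\kappa_N/(100L^4)$ and $2\delta ZKT\le1/T\le1/(50L)$. So (7) and (8) give
$$\sum_a\omega_a\le6Z\sqrt{\frac{\gamma RN}{\kappa_N}}+\frac1{50L}\le\frac{0.6\,ZN}{L^2}+\frac1{50L}\le\frac{N-1}{4L}.$$
At most half of the $N-1$ arms can therefore have $\omega_a>1/(2L)$. ∎

## E Proof of Claim 8

Fix $a$ and $g_{-a}\in[\Delta,1/4]^{N-2}$, and abbreviate the loads to $y_\ell(w)$. Let $P$ be the experiment with $g_a=\Delta$, and $Q$ the one with $g_a=-\Delta$. We will show that
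$$P[\,y_\ell(W)\ge m_\ell\text{ for some }\ell\,]>0.1.\tag{9}$$
The claim follows by averaging over $g_{-a}$ and choosing the most likely of the $J+1\le L/10$ levels.

Suppose that (9) fails. Let $\varphi_P(w)$ be the expected fraction of the $KT$ pulls that the projections $\mathrm{Proj}_k(w)$ make on arm $0$, on fresh data from $P$. Define $\varphi_Q(w)$ in the same way.

Under $P$ every arm other than $0$ has gap at least $\Delta$. So (3) gives $\mathbb E_P[1-\varphi_P(W)]\le1/25$. By Markov's inequality, the set
$$E=\{w:\ \varphi_P(w)\ge1/2,\text{ and }y_\ell(w)<m_\ell\text{ for all }\ell\}$$
satisfies $P[W\in E]\ge0.82$.

Call a level *short* if $\sigma_\ell<\epsilon$, and *long* otherwise. Then $m_\ell=L^{-4}\sigma_\ell^{-2}$ at short levels, and $m_\ell=L^{-4}(\epsilon\sigma_\ell)^{-1}$ at long levels. This division parallels the treatment of small and large likelihood ratios in Canonne et al. (2019). Let $H$ be the experiment obtained from $P$ by raising every agent's long blocks.

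**Raising the Long Blocks.** For $w\in E$, Lemma 5 bounds the distances between $P$ and $H$ by
$$\sum_k\tau_k(w)\le\sum_{\ell\text{ long}}\sigma_\ell m_\ell\le\frac1{L^3\epsilon}.$$
Lemma 6 then gives $H[W\in E]\ge0.82(1-3/L^3)-2K\delta\ge0.8$.

**Raising the Short Blocks.** Let $Y$ be the total number of entries that the agents read from short blocks of arm $a$. Short blocks precede long ones. So for fixed $w$, a projection enters a given short block with the same probability under $H$ as under $P$.

For $w\in E$, the expected number of such entries read by all the projections is therefore at most
$$\sum_{\ell\text{ short}}3\cdot4^\ell m_\ell\le\frac{3(J+1)4^J}{L^4}\le\frac{4^J}{L^3}.$$
Apply Lemma 3 under $H$ to each agent's count multiplied by $\mathbf 1_E$. This gives
$$\mathbb E_H[Y\mathbf 1_E(W)]\le e\,4^J/L^3+\delta KT\le4^J.$$
Hence $H[W\in E,\ Y\le L4^J]\ge0.8-1/L$.

Both $H$ and $Q$ can be generated by drawing the short-block rewards from a single i.i.d. sequence, in the order in which they are requested. Only the mean of that sequence differs between the two experiments. The event $\{W\in E,\ Y\le L4^J\}$ depends on the sequence only through its first $\lfloor L4^J\rfloor$ terms. By (6) and $4^J\Delta^2=L^{-2}$,
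$$Q[W\in E]\ge0.8-1/L-\sqrt{12/L}\ge0.75.$$

**The Regret under $Q$.** Let $w\in E$. At a long level, $\sigma_\ell y_\ell(w)\le1/(L^4\epsilon)\le K/L^4$. At a short level, $\sigma_\ell y_\ell(w)\le\sigma_\ell\sqrt{Km_\ell}=\sqrt K/L^2$. Lemma 5, with all blocks raised, gives
$$\varphi_Q(w)\ge\varphi_P(w)-\frac1K\sum_\ell\sigma_\ell y_\ell(w)\ge\frac12-\frac{J+1}{L^2}\ge0.4.$$
Under $Q$, arm $0$ has gap $\Delta$. The projected regret is thus at least $0.75\cdot0.4\cdot\Delta KT=0.3G$, which contradicts (3). This proves (9). ∎

## F Proof of Theorem 9

**Privacy.** Each algorithm makes at most $\log_2(4T)\le\lambda$ releases. Given the earlier broadcasts, changing one behavior changes only that agent's reports. It therefore suffices to check each release and apply composition.

In SPLIT, each count $C(a,v)$ changes by at most $1$, and so does the score.

In POOL, we have $q_a\ge\lfloor Kt_j/N\rfloor\ge Kt_j/(2N)$, $q_{k,a}\le\lceil t_j/N\rceil$ and $\sum_aq_{k,a}=t_j$. Agent $k$ can move $\hat\mu_a$ by at most $8N\sqrt{\lambda q_{k,a}}/(Kt_j)$. This justifies the sensitivity in step 5, and it bounds the $\ell_2$-sensitivity by $8N\sqrt\lambda/(K\sqrt{t_j})$. Since $2\ln(1.25\lambda/\delta)<\lambda$, step 4 is $(\epsilon/\lambda,\delta/\lambda)$-private.

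**The Good Event.** To bound regret, we may let an unfinished phase run to its end. Consider the event that all of the following hold.

- Every empirical mean of $n$ rewards formed within a phase is within $\sqrt{\lambda/n}$ of the true mean. In POOL this covers both the per-agent means and the pooled means.
- Every $|\xi_a|$ is at most $\sqrt{2\lambda}$ times its standard deviation.
- Every exponential mechanism meets the guarantee of Appendix A.

Each requirement fails with probability at most $2e^{-\lambda}\le2(2NKT)^{-10}$. By a union bound, the event fails with probability at most $1/(KT)$, which adds at most $1$ to the regret. We work on this event.

**Local Elimination.** Suppose it runs for $t$ steps on at most $d$ arms. The best arms of the set are never dropped, so each receives at least $\lfloor t/d\rfloor$ pulls.

An arm pulled $n\ge2$ times survived sweep $n-1$, so its gap within the set is at most $4\sqrt{\lambda/(n-1)}$. Any arm pulled $n$ times thus costs at most $5\sqrt{\lambda n}$. By Cauchy–Schwarz, the regret relative to the best arm of the set is at most $5\sqrt{\lambda dt}$. In particular, running without communication has total regret $O(K\sqrt{\lambda NT})$.

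**Regret of SPLIT.** Put $d=\lceil N/p\rceil+1\le3+2Nz/K$ and $\eta_j=3\sqrt{\lambda d/2^j}$. In phase $j$ we have $v_{k,a}\le\mu_a$ for all $k$ and $a$.

Fix a best arm $\star$. Every agent in its team has $v_{k,\star}\ge\mu_\star-\eta_j$. If $2^j\ge d$, this holds because the agent pulls $\star$ at least $2^j/(2d)$ times. Otherwise it holds because $\eta_j>1$.

The function $\max_bC(b,v)$ equals $K\ge z$ at $v=0$ and vanishes at $v=1+1/T$. At the largest grid point where it is at least $z/2$, some arm has score at least $z/2$. Since $z/2>4\lambda^2/\epsilon$, the selected pair $(a,v)$ has positive score. This has two consequences.

- $C(a,v)\ge1$, so $\mu_a\ge v$.
- $C(\star,v+1/T)<z$, so $v+1/T>\mu_\star-\eta_j$.

The new champion therefore has gap at most $\eta_j+1/T$. An agent's regret is at most $1$ in phase $0$. In phase $j\ge1$ it is at most
$$5\sqrt{\lambda d2^j}+2^j(\eta_{j-1}+1/T)=O\big(\sqrt{\lambda d2^j}\big).$$
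Summing over agents and over the phases with $2^j\le T$ gives
$$O(K\sqrt{\lambda dT})=O\big(K\sqrt{\lambda T}+\lambda^{3/2}\sqrt{NKT/\epsilon}\big).$$

**Regret of POOL.** We show by induction that a best arm stays active, and that in each phase $j\ge1$ every active arm satisfies
$$\mu_\star-\mu_a\le4e_{j-1},\qquad|\mu_a-c|\le5e_{j-1}.\tag{10}$$

First, no truncation occurs in phase $j$. For this it suffices that $\sqrt{q_{k,a}}\,|\mu_a-c|\le\sqrt\lambda$. If $t_j\le N$, which includes $j=0$, this holds because $q_{k,a}\le1$. Otherwise $q_{k,a}\le4t_{j-1}/N$, and (10) together with the assumption on $K$ gives
$$\sqrt{q_{k,a}}\,|\mu_a-c|\le130\lambda^{5/2}\sqrt{\kappa_N/K}\le\sqrt\lambda.$$

Thus $\hat\mu_a$ is the ordinary pooled mean. For $j<j^*$,
$$|\tilde\mu_a-\mu_a|\le\sqrt{\frac{2\lambda N}{Kt_j}}+\frac{8\sqrt2\,\lambda^{5/2}N}{K\epsilon\sqrt{t_j}}\le e_j.$$
Hence a best arm survives, all survivors have gap at most $4e_j$, and the new center is within $e_j$ of $\mu_\star$. This completes the induction.

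Phase $0$ costs at most $K+N$. If $j^*\ge1$, then $t_{j^*}<2h$, and the later phases cost at most
$$\sum_{j=1}^{j^*}4Kt_je_{j-1}=O\big(\lambda^{5/2}\sqrt{\kappa_NNKh}\big).$$
Write $t=t_{j^*}\ge h$. The selected arm has gap at most
$$2\sqrt{\frac{2\lambda N}{Kt}}+\frac{32\lambda^{5/2}N\sqrt{1+t/N}}{K\epsilon t}=O\left(\lambda^{5/2}\Big(\sqrt{\frac{\kappa_1N}{Kh}}+\frac N{K\epsilon h}\Big)\right).$$
The total regret is therefore
$$O\left(K+N+\lambda^{5/2}\Big(\sqrt{\kappa_NNKh}+T\sqrt{\frac{\kappa_1NK}h}+\frac{NT}{\epsilon h}\Big)\right).$$

By the choice of $h$, the first term in the inner parentheses is the larger of $(\kappa_1\kappa_N)^{1/4}\sqrt{NKT}$ and $\max\{\sqrt{NK},N/\epsilon\}\,T^{1/3}$. The second is at most $(\kappa_1\kappa_N)^{1/4}\sqrt{NKT}$, and the third is at most $NT^{1/3}/\epsilon$. All of these, and also $N$, are at most $\Psi$. So the regret is $O(K+\lambda^{5/2}\Psi)$.

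**Choosing the Algorithm.** Running without communication is perfectly private and has regret $O(\sqrt\lambda\min\{KT,K\sqrt{NT}\})$. Put $V=\sqrt{NKT/\epsilon}$ and $C_0=2\cdot10^4$. It remains to achieve $O(K+\lambda^{5/2}\min\{V,\Psi\})$. Consider the first of the following cases that applies.

1. *$K<C_0\lambda^4$.* Without communication the regret is $O(\lambda^{5/2}\sqrt{NKT})$, and $\sqrt{NKT}\le\min\{V,\Psi\}$.
2. *$K<z$.* Without communication the regret is $O(\lambda^{3/2}V)$. It is also $O(\lambda^{5/2}\sqrt{NT}/\epsilon)=O(\lambda^{5/2}\Psi)$.
3. *$K^2\epsilon^2<C_0\lambda^4N$.* Since $K\epsilon\ge9\lambda^2$, we have $K\epsilon=O(\lambda^2N)$, so $K\sqrt T=O(\lambda V)$. SPLIT thus has regret $O(\lambda^{3/2}V)$. Moreover,
$$V=\frac{\sqrt{NT}\sqrt{K\epsilon}}{\epsilon}=O\Big(\frac{\lambda N^{3/4}\sqrt T}{\epsilon}\Big)=O(\lambda\Psi).$$
4. *Otherwise,* $K\ge C_0\lambda^4\kappa_N$, and POOL has regret $O(K+\lambda^{5/2}\Psi)$. If $N\le K\epsilon$, then $\kappa_1\le\kappa_N\le1/\epsilon$ and $NT^{1/3}/\epsilon\le V$, so $\Psi\le V$. If $N>K\epsilon$, then $K\sqrt T\le V$, and SPLIT has regret $O(\lambda^{3/2}V)$. We use whichever algorithm has the smaller bound.

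The choice depends only on $N,K,T,\epsilon$ and $\delta$. ∎
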